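# The Limits of Uniformity for Adaptive Confidence Bands in Mildly Ill-Posed Nonparametric IV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much uniformity an adaptive confidence band for a structural function of $d$ variables, or for one of its derivatives, can retain without self-similarity. The band must cover simultaneously at all points of a random counterfactual set, such as the whole price range of a randomly drawn consumer. The model is mildly ill-posed, its unknown operator obeys link conditions, and coverage is required over an entire Hölder ball of known radius and smoothness above $d/2$. For any known law of the set, honest bands of every level can be polynomially narrower at smoother functions if and only if a trimmed overlap of two independent copies of the set vanishes at a polynomial rate. For sets of dimension $k>0$ spread evenly over the support, we find the optimal width up to constants. A polynomial gain is then possible exactly when $k<d/2$, and we identify the smoothness levels at which the minimax sup-norm rate is attainable. The lower bounds hold even if the operator is known. Nonparametric regression is a special case.

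**Keywords:** Honest and adaptive confidence bands, self-similarity, nonparametric instrumental variables, elasticities, minimax lower bounds.

## 1 Introduction

Many policy questions turn on a structural function $h_0$ satisfying
$$Y=h_0(X)+u,\qquad \mathbb E[u|W]=0, \tag{1}$$
with regressors $X\in\mathcal X=[0,1]^d$ and instruments $W$. Chen, Christensen and Kankanala (2023, CCK hereafter) construct data-driven uniform confidence bands (UCBs) for $h_0$ and its derivatives. In mildly ill-posed models, their bands are honest and shrink within a $\log\log n$ factor of the minimax rate, without knowledge of the smoothness of $h_0$.

These guarantees apply to *self-similar* functions, whose sieve approximation error is bounded from below at all fine scales. This excludes, for instance, the constant-elasticity specification in CCK's trade application. By Low (1997), the restriction cannot simply be deleted.

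A UCB promises coverage on all of $\mathcal X$ at once, but a counterfactual often needs less. To evaluate price changes for one consumer, we need her elasticity at every price, with her other characteristics held fixed. We therefore require coverage on a random set $\mathcal S\subseteq\mathcal X$, and ask for which sets self-similarity can be dropped.

**Our Results and the Practical Implications.** We work in mildly ill-posed models under link conditions. We require honesty over a whole Hölder ball with known radius and smoothness $\underline p>d/2$.

Our first result (Theorem 3.1) allows any known law for $\mathcal S$. Count the cubes of side $1/R$ met by both of two independent copies of $\mathcal S$. Bands of every level can improve polynomially on the worst-case width if and only if the expected count decays polynomially in $R$ after an arbitrarily small share of the sets is discarded. In particular, no law of sets of dimension $d/2$ or more permits this.

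Our second result (Theorem 3.2) gives the optimal width, up to constants, for evenly spread sets of dimension $k>0$. The leading case is a band that is uniform in $k$ regressors, at a random value of the other $d-k$. It can gain polynomially from extra smoothness exactly when $k<d/2$. In regression with $k<d/2$ and $\underline p\ge 2dk/(d-2k)$, for example, the minimax rate for $h_0$ at smoothness $p\ge\underline p$ is attainable if and only if
$$p\le \frac{2d}{d+2k}\,\underline p .$$
In general the optimal exponent has infinitely many phases, and the attainable $p$ need not form an interval.

The threshold has a simple explanation. To spoil coverage on most $k$-dimensional sets, one must hide about $R^{d-k}$ bumps among $R^d$ cubes. Bumps too small to be seen one by one can be detected collectively once their number exceeds $R^{d/2}$.

**Related Literature and our Theoretical Contributions.** The two extreme cases are well understood. For $\mathcal S=\mathcal X$, adaptation is impossible (Low, 1997; Genovese and Wasserman, 2008; Hoffmann and Nickl, 2011). Self-similarity restores it (Picard and Tribouley, 2000; Giné and Nickl, 2010; Bull, 2012; Armstrong, 2021; CCK). Taking $\mathcal S$ to be one random point gives average coverage in the sense of Wahba (1983). The closest work to ours is Cai, Low and Ma (2014), whose regression bands cover at most points and adapt over $[\underline p,2\underline p]$. Carpentier (2013) studies $L^r$ confidence sets. To our knowledge, the overlap criterion and the widths between the two extremes are new, even for regression.

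Several of our tools are borrowed.

- Estimating the error of a pilot on a fresh sample follows Juditsky and Lambert-Lacroix (2003) and Robins and van der Vaart (2006).
- Even-power statistics and moment-matching priors go back to Lepski, Nemirovski and Spokoiny (1999) and Ingster (2001); see also Kania et al. (2025).
- Our bias correction is in the spirit of Robins et al. (2008).
- Lemma B.6 is a trimmed form of the duality between expected overlap and discrete modulus (Albin and Poggi-Corradini, 2016).

**Outline.** Section 2 describes the band, Section 3 states the results, and Section 4 concludes. Appendix A treats the basis and Appendix B contains the proofs.

**Notation.** Let $\{\psi_\lambda:\lambda\in\Lambda_l,\ l\ge l_0\}$ be the wavelet basis of Appendix A. The Hölder ball $\mathcal H^p$ consists of the functions $h_\theta=\sum_\lambda\theta_\lambda\psi_\lambda$ with $|\theta_\lambda|\le M2^{-l(p+d/2)}$ for $\lambda\in\Lambda_l$. The target is $\partial^ah_0$ for a fixed multi-index $a$, possibly zero. We write $\|\cdot\|$ for Euclidean and operator norms, and $A^-$ for the Moore–Penrose inverse. For $R$ a power of two, $\mathcal Q_R$ is the set of closed dyadic cubes of side $1/R$ in $\mathcal X$.

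## 2 Procedures

### 2.1 Coverage along a Counterfactual Set

We observe $n$ IID draws from (1). Let $\mathcal S$ be a random nonempty compact subset of $\mathcal X$, independent of the data, whose law is known. Let $\mathcal P^p$ be the class of data-generating processes (DGPs) in Section 3.1 with $h_0\in\mathcal H^p$. A band $\{C_n(x)\}$ is *honest* at level $\alpha$ if
$$\liminf_{n\to\infty}\ \inf_{\mathcal P^{\underline p}}\ \mathbb P\big(\partial^ah_0(x)\in C_n(x)\ \ \forall x\in\mathcal S\big)\ge1-\alpha .$$
The probability is over both the data and $\mathcal S$, so $\mathcal S=\mathcal X$ gives the usual UCB. Write $|C_n|=\sup_{x\in\mathcal S}|C_n(x)|$. The band has *width $O(\rho_n)$* over a class if $|C_n|=O_{\mathbb P}(\rho_n)$ uniformly over that class.

A *trimming* is a function $g(\mathcal S)\in[0,1]$. Our band takes as inputs a trimming with $\mathbb Eg\ge1-\alpha/2$ and weights
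$$\omega_\lambda\ge\mathbb E\big[g(\mathcal S)\,1\{\mathcal S\cap\operatorname{supp}\psi_\lambda\ne\emptyset\}\big]. \tag{2}$$
Let $\omega_l=(\omega_\lambda)_{\lambda\in\Lambda_l}$.

### 2.2 Procedure 1: Replicated Estimates

Let $\psi^l$ be the vector of wavelets up to level $l$, and let $b^l(W)$ be a vector of instruments. Split the sample into three parts of size $\lfloor n/3\rfloor$.

1. On part one, compute the sample mean $\hat S_l$ of $b^l(W)\psi^l(X)'$ and $\hat\tau_l=\sup_{\theta\neq0}\|\theta\|/\|\hat S_l\theta\|$. Set
$$\bar l=\min\{l:2^{l\underline p}\hat\tau_l\ge\sqrt n\},\qquad \sigma_l=C_1\hat\tau_l/\sqrt n .$$
Write $\psi,b,\hat S$ for the objects at level $\bar l$.

2. To draw $N$ *replicates* from a part, cut it into $N$ groups of $H$ blocks, all of equal size. In each group, start at $\theta^{[0]}=0$ and iterate
$$\theta^{[i]}=\theta^{[i-1]}+\hat S^-\,\mathbb E_i\big[b(W)\big(Y-\psi(X)'\theta^{[i-1]}\big)\big],$$
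where $\mathbb E_i$ is the mean over block $i$. The replicate is $\theta^{[H]}$.

3. Draw $\lceil16\log n\rceil$ replicates from part two and take their coordinatewise median. Soft-threshold its level-$l$ entries at $t_l=9\sigma_l\sqrt{\log n}$. Call the result $\hat\theta$ and set $\hat h=\psi'\hat\theta$.

### 2.3 Procedure 2: Confidence Bands

4. For each integer $1\le m\le\log n$, draw $2m$ replicates $\tilde\theta^{(i)}$ from part three. For $l\le\bar l$, compute
$$\hat F_{l,m}=\sum_{\lambda\in\Lambda_l}\omega_\lambda\prod_{i=1}^{2m}\big(\tilde\theta^{(i)}_\lambda-\hat\theta_\lambda\big),\qquad \Delta_{l,m}=\min\{m^2,54\sqrt{\log n}\}\,\sigma_l\|\omega_l\|^{1/(2m)} .$$

5. Set
$$\hat U_l=\min\Big\{M2^{-l(\underline p+d/2)},\ 2t_l,\ \min_m\big(|\hat F_{l,m}|^{1/(2m)}+\Delta_{l,m}\big)\Big\},$$
$$\hat U=2^{-\bar l(\underline p-|a|)}+\sum_{l\le\bar l}2^{l(|a|+d/2)}\hat U_l .$$
The band is $C_n(x)=[\partial^a\hat h(x)-A\hat U,\ \partial^a\hat h(x)+A\hat U]$.

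If any step is undefined, an event of vanishing probability, report the real line.

**Remark 2.1.** The constants $H,C_1,A$ depend only on $\alpha$, $a$, $\underline p$, $M$, the basis, the constants $C_0,\bar\sigma$ below, and an upper bound on the degree of ill-posedness. The band does not use the true smoothness. It is designed to attain rates, and we do not calibrate its constants for finite samples.

## 3 Theory

### 3.1 Assumptions

Let $Th(w)=\mathbb E[h(X)|W=w]$. For $\varsigma\ge0$, let $\|h_\theta\|_{-\varsigma}^2=\sum_l2^{-2l\varsigma}\sum_{\lambda\in\Lambda_l}\theta_\lambda^2$. Fix constants $C_0$ and $\bar\sigma>0$.

**Assumption 1.** (i) $X$ has a density bounded by $C_0$. (ii) $\mathbb E[u^2|W]\le\bar\sigma^2$.

**Assumption 2.** (i) $\|Th\|_{L^2_W}\le C_0\|h\|_{-\varsigma}$ for all $h\in L^2(\mathcal X)$. (ii) For every $l$, the dimension of $b^l$ and $\sup_w\|b^l(w)\|^2$ are at most $C_02^{ld}$, and $\mathbb E[b^l(W)b^l(W)']\preceq C_0I$. (iii) $\|\mathbb E[b^l(W)h(X)]\|\ge C_0^{-1}\|h\|_{-\varsigma}$ for all $l$ and all $h$ in the span of $\psi^l$.

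**Assumption 3.** $\bar p>\underline p>\max\{d/2,|a|\}$, and the regularity of the wavelets exceeds $\bar p$.

The class $\mathcal P^p$ consists of all DGPs that satisfy (1) and Assumptions 1 and 2 with $h_0\in\mathcal H^p$. We take it to be nonempty.

For the usual instrument bases, Assumption 2 follows from the two-sided link condition of Chen and Reiss (2011) together with CCK's Assumption 3(i). It replaces CCK's stability and variance conditions, and we do not claim that either set of assumptions contains the other. Regression with a density bounded above and away from zero is the case $W=X$, $b^l=\psi^l$, $\varsigma=0$.

Throughout, we write
$$s=p-|a|,\qquad \underline s=\underline p-|a|,\qquad \nu=2(\varsigma+|a|)+d,\qquad r_n(p)=\Big(\frac{\log n}{n}\Big)^{s/(2s+\nu)} .$$
Here $r_n(p)$ is the minimax sup-norm rate for $\partial^ah_0$ (Chen and Christensen, 2018), and the rate that CCK obtain under self-similarity.

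### 3.2 Main Results: Arbitrary Counterfactual Sets

For a trimming $g$ and a cube $Q\in\mathcal Q_R$, let $\omega_Q=\mathbb E[g(\mathcal S)1\{\mathcal S\cap Q\ne\emptyset\}]$. Define
$$\mathcal I(R;g)=\sum_{Q\in\mathcal Q_R}\omega_Q^2,\qquad \mathcal I_\beta(R)=\min_{g:\ \mathbb Eg\ge1-\beta}\mathcal I(R;g).$$
With $g\equiv1$, this is the expected number of cubes met by both of two independent copies of $\mathcal S$. The minimum is attained because only finitely many hitting patterns matter.

**Theorem 3.1.** *Let Assumptions 1–3 hold, let $\mathcal S$ have any law, and fix $p\in(\underline p,\bar p]$. The following are equivalent.*

*(i) For every $\beta\in(0,1)$ there is $\eta>0$ with $\mathcal I_\beta(R)=O(R^{-\eta})$.*

*(ii) For every $\alpha\in(0,1)$ there are $\epsilon>0$ and an honest band of width $O(n^{-\epsilon}r_n(\underline p))$ over $\mathcal P^p$.*

*(iii) Statement (ii) holds with $\mathcal P^p$ replaced by its subclass with $h_0=0$.*

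**Remark 3.1.** Suppose that $\mathcal S$ always meets at least $cR^{d/2}$ cubes. Then Cauchy–Schwarz gives $\mathcal I_\beta(R)\ge R^{-d}(\sum_Q\omega_Q)^2\ge c^2(1-\beta)^2$. So for small $\alpha$ no polynomial gain is possible, even at $h_0=0$. Low dimension is not sufficient either. If all the sets contain a common point, as do price paths starting from a common status quo, then $\mathcal I_\beta(R)\ge(1-\beta)^2$.

### 3.3 Main Results: Exact Widths

Let $0<k\le D\le d$. Call the law of $\mathcal S$ *$(k,D)$-regular* if, for some $C$ and all $R$:

- $\mathcal S$ almost surely meets at least $R^k/C$ cubes of $\mathcal Q_R$;
- at most $CR^D$ cubes are met with positive probability;
- each cube is met with probability at most $CR^{k-D}$.

Informally, $k$-dimensional sets are spread evenly over a $D$-dimensional region. The slice $[0,1]^k\times\{Z\}$ is $(k,d)$-regular if $Z$ has a bounded density, and $\mathcal X$ itself is $(d,d)$-regular.

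Put $\eta=D-2k$, $s_1=\underline s$, and $s_m=\max\{\underline s,\ s-k/(2m-2)\}$ for $m\ge2$. Define
$$\gamma_m=\frac{s_m}{2s_m+\nu-\eta/(2m)},\qquad \gamma=\inf_{m\ge1}\gamma_m,\qquad 
\rho_n(p)=\begin{cases}r_n(\underline p)&\text{if }2k>D,\\ r_n(p)+n^{-\gamma}&\text{if }2k\le D.\end{cases}$$

**Theorem 3.2.** *Let Assumptions 1–3 hold and let the law of $\mathcal S$ be $(k,D)$-regular.*

*(i) Take $g\equiv1$ and equality in (2). The band of Procedure 2 is honest and has width $O(\rho_n(p))$ over $\mathcal P^p$ for every $p\in[\underline p,\bar p]$.*

*(ii) For every $p\in[\underline p,\bar p]$ and $\epsilon>0$ there is $c>0$ such that every honest band satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P^p}\ \mathbb P\big(|C_n|\ge c\rho_n(p)\big)\ge1-2\alpha-\epsilon .$$
*This remains true if the law of $(X,W)$ is fixed and known, and if the band may depend on the realized $\mathcal S$.*

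For $p>\underline p$, the rate $\rho_n(p)$ is polynomially smaller than $r_n(\underline p)$ exactly when $2k<D$. At $2k=D$ it equals $n^{-\underline s/(2\underline s+\nu)}$ up to constants, so only the logarithm is saved.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $\alpha<1/2$ and $p\in(\underline p,\bar p]$. An honest band of width $O(r_n(p))$ over $\mathcal P^p$ exists if and only if*
$$(p-|a|)(D-2k)\ \ge\ \nu\,\sup_{m\ge1}\,2m\min\Big\{p-\underline p,\ \frac{k}{2m-2}\Big\}, \tag{3}$$
*where $k/0=\infty$. If $\underline s(D-2k)\ge2\nu k$, then (3) reduces to*
$$p-|a|\le\frac{2\nu}{2\nu-D+2k}\,(\underline p-|a|).$$
*In that case Procedure 2 has width $O(r_n(p))$ uniformly over these $p$.*

**Remark 3.2.** The solutions of (3) need not form an interval. Consider regression with $a=0$, $d=D=3$, $k=1$ and $\underline p=5.25$. Condition (3) holds at $p=5.5$ and at $p=6$, but fails at $p=5.75$. The terms with $m\ge2$ are responsible. A function in $\mathcal H^p$ can carry many small coefficients that imitate the first $2m-1$ moments of a few large ones.

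## 4 Conclusion

Without self-similarity, the overlap of the counterfactual sets decides whether honest bands can gain polynomially from smoothness. For evenly spread sets, the boundary lies at half the dimension of the region they fill. Below it, and within the range (3), the rate that CCK obtain for self-similar functions is available with honesty over the whole Hölder ball. Our results do not cover severely ill-posed models. For laws that are not regular, we characterize when a gain is possible but not its exact size.

## Appendix A: Basis Functions and Hölder Classes

We use the orthonormal tensor-product wavelets of Cohen, Daubechies and Vial (1993) on $\mathcal X$, with the scaling functions placed in $\Lambda_{l_0}$. The following facts are standard (Giné and Nickl, 2016, Section 4.3).

- There are of order $2^{ld}$ wavelets at level $l$. Their supports have diameter $\lesssim2^{-l}$, and a cube of side $2^{-l}$ meets boundedly many of them.
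- For $\lambda\in\Lambda_l$, $\|\psi_\lambda\|_\infty\lesssim2^{ld/2}$ and $\|\partial^a\psi_\lambda\|_\infty\lesssim2^{l(|a|+d/2)}$.
- For $p\le\bar p$, $\sup_\lambda2^{l(p+d/2)}|\langle h,\psi_\lambda\rangle|$ is equivalent to the $B^p_{\infty,\infty}$ norm of $h$.

Let $\Lambda(R)$ be the union of the $\Lambda_l$ with $|l-\log_2R|\le L_0$.

**Lemma A.1.** *There are $L_0$ and $c_0>0$ such that, for all large $R$ and all $x\in\mathcal X$, some $\lambda\in\Lambda(R)$ satisfies $|\partial^a\psi_\lambda(x)|\ge c_0R^{|a|+d/2}$.*

**Proof.** Let $f(y)=\phi(R(y-x))$, where $\phi$ is smooth and compactly supported with $\partial^a\phi(0)=1$. Then
$$R^{|a|}=\sum_\lambda\langle f,\psi_\lambda\rangle\,\partial^a\psi_\lambda(x),\qquad |\langle f,\psi_\lambda\rangle|\lesssim\min\{R^{-d}2^{ld/2},\ R^{\underline p}2^{-l(\underline p+d/2)}\}.$$
Levels outside $\Lambda(R)$ contribute $\lesssim(2^{-L_0d}+2^{-L_0\underline s})R^{|a|}$. For large $L_0$ their total is at most $R^{|a|}/2$. Boundedly many nonzero terms remain, each with a coefficient $\lesssim R^{-d/2}$. ∎

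## Appendix B: Technical Results and Proofs of Main Results

### B.1 Notation

Let $R_0=n^{1/(2(\underline p+\varsigma))}$. Because $\underline p>d/2$, we have $R_0^{2\varsigma+d}=n^{1-2\delta}$ for some $\delta>0$. Take $H\ge1/\delta$. In Section B.2, $\theta$ is the coefficient vector of $h_0$ up to level $\bar l$, a subscript $l$ selects level $l$, and all statements are uniform over $\mathcal P^{\underline p}$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $Z$ be a random matrix whose dimensions sum to at most $n$, with $\|Z\|\le L$ and $\|\mathbb EZZ'\|\vee\|\mathbb EZ'Z\|\le v$. With probability at least $1-1/n$, the mean $\bar Z$ of order $n$ IID copies satisfies
$$\|\bar Z-\mathbb EZ\|\lesssim\sqrt{v\log n/n}+L\log n/n. \tag{4}$$

### B.2 Technical Results: The Band

**Lemma B.1.** *For $C_1$ large enough, the following hold on an event that is determined by part one and has probability tending to one.*

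*(i) $2^{\bar l}\asymp R_0$, and $\sigma_l\asymp2^{l\varsigma}/\sqrt n$ for $l\le\bar l$.*

*(ii) Given part one, any $N\le\lceil16\log n\rceil$ replicates are IID, with a mean $\bar\theta$ that does not depend on $N$. Moreover, $\|\bar\theta_l-\theta_l\|\le\sigma_l$, and the level-$l$ entries of a replicate have covariance $\preceq N\sigma_l^2I$.*

**Proof.** *Part (i):* Let $\Gamma$ be the diagonal matrix that multiplies level-$j$ entries by $2^{j\varsigma}$. Put $\mathbf A_l=\mathbb E[b^l(W)\psi^l(X)']\Gamma$ and $\hat{\mathbf A}_l=\hat S_l\Gamma$. By Assumption 2, the singular values of $\mathbf A_l$ lie in $[C_0^{-1},C_0^{3/2}]$.

Apply (4) with $L,v\lesssim2^{l(2\varsigma+d)}$. With probability tending to one, $\|\hat{\mathbf A}_l-\mathbf A_l\|\le n^{-\delta/2}$ for all $l$ with $2^l\le R_0\log n$. For these $l$ we get $\hat\tau_l\asymp2^{l\varsigma}$, which gives (i).

*Part (ii):* Drop the index $\bar l$. We have $\hat S^-=\Gamma\hat{\mathbf A}^-$, $\|\hat{\mathbf A}^-\|\lesssim1$ and $\|I-\hat{\mathbf A}^-\mathbf A\|\lesssim n^{-\delta/2}$. Let $h^>=h_0-\psi'\theta$ and $r=\mathbb E[b(W)h^>(X)]$. Then $\|h^>\|_\infty\lesssim1$ and
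$$\|r\|\lesssim\|h^>\|_{-\varsigma}\lesssim R_0^{-(\underline p+\varsigma)}=n^{-1/2}.$$
The scaled errors $e_i=\Gamma^{-1}(\theta^{[i]}-\theta)$ satisfy $\|e_0\|\lesssim1$ and
$$e_i=(I-\hat{\mathbf A}^-\mathbf A)e_{i-1}+\hat{\mathbf A}^-r+\hat{\mathbf A}^-\zeta_i .$$
Here $\zeta_i$ is the block mean of $b(W)\{u+h^>(X)-\psi(X)'\Gamma e_{i-1}\}$, centered conditionally on $e_{i-1}$. Hence $\mathbb Ee_i$ does not depend on the block size, and $\|\mathbb Ee_H\|\lesssim n^{-H\delta/2}+n^{-1/2}\lesssim n^{-1/2}$.

Let $v_i=\|\mathbb E[e_ie_i']\|$. Block $i$ is independent of $e_{i-1}$, and $\sup_x\|\Gamma\psi(x)\|^2\lesssim n^{1-2\delta}$. Therefore $\|\mathbb E[\zeta_i\zeta_i']\|\lesssim(N/n)(1+n^{1-2\delta}v_{i-1})$. It follows that $v_i\lesssim n^{-\delta}v_{i-1}+N/n$, so $v_H\lesssim N/n$. Multiplying by $\Gamma$ gives (ii). ∎

By Chebyshev's inequality, a coordinate of a replicate in Step 3 is within $2\sqrt N\sigma_l$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-N/8}\le n^{-2}$. There are at most $n$ coordinates for large $n$. So, with probability tending to one, every median is within $t_l$ of $\theta_\lambda$, and soft-thresholding gives
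$$|\hat\theta_\lambda-\theta_\lambda|\le\min\{|\theta_\lambda|,2t_l\}\qquad\text{for all }\lambda\in\Lambda_l,\ l\le\bar l. \tag{5}$$
For the rest of this subsection we condition on parts one and two, and assume (5) and the event of Lemma B.1.

**Lemma B.2.** *Let $y=\bar\theta_l-\hat\theta_l$ and $f_{l,m}=(\sum_{\lambda\in\Lambda_l}\omega_\lambda y_\lambda^{2m})^{1/(2m)}$. Then $\mathbb E|\hat F_{l,m}|^{1/(2m)}\le f_{l,m}+2\Delta_{l,m}$. Moreover, for $K\ge2$ and each $l\le\bar l$,*
$$\mathbb P\Big(f_{l,m}>K\big(|\hat F_{l,m}|^{1/(2m)}+\Delta_{l,m}\big)\text{ for some }m\Big)\le53/K^2 .$$

**Proof.** Drop the subscripts. Let $F=f^{2m}=\mathbb E\hat F$, and let $\Sigma\preceq vI$ be the covariance of a replicate at level $l$, where $v=2m\sigma^2$. By independence,
$$\mathbb E\hat F^2=\sum_{\lambda,\lambda'}\omega_\lambda\omega_{\lambda'}(y_\lambda y_{\lambda'}+\Sigma_{\lambda\lambda'})^{2m}.$$
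The $j$th entrywise power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes j}$, so its norm is at most $v^j$. Expanding the binomial,
$$\operatorname{Var}\hat F\le\sum_{j=1}^{2m}\binom{2m}{j}v^j\sum_\lambda\omega_\lambda^2y_\lambda^{4m-2j}. \tag{6}$$
Since $\sum_\lambda\omega_\lambda^2y_\lambda^{4m}\le F^2$, Hölder's inequality bounds the inner sum by $F^{2-j/m}\|\omega\|^{j/m}$. Thus
$$\mathbb E\hat F^2\le(f^2+v\|\omega\|^{1/m})^{2m}. \tag{7}$$
Jensen's inequality now gives the first claim.

For the second claim it suffices to consider $m$ with $f>K\Delta$. If $m^2\le54\sqrt{\log n}$, then (7) gives
$$\operatorname{Var}\hat F/F^2\le e^{4/(mK)^2}-1\le8/(mK)^2 .$$
Otherwise we use $|y_\lambda|\le3t_l$ in (6):
$$\operatorname{Var}\hat F\le4^m\sum_\lambda\omega_\lambda^2(y_\lambda^{4m}+v^{2m})\le\Delta^{2m}F+\Delta^{4m}.$$
So $\operatorname{Var}\hat F/F^2\le2K^{-2m}\le8/(mK)^2$ here too. In both cases $\mathbb P(\hat F<F/2)\le32/(mK)^2$, and $\hat F\ge F/2$ implies $f\le K|\hat F|^{1/(2m)}$. Sum over $m$. ∎

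**Theorem B.1.** *Let the trimming and weights be as in Section 2.1, possibly depending on $n$. For $A$ large enough, the band is honest. Over $\mathcal P^p$, uniformly in $p\in[\underline p,\bar p]$, it has width of order at most*
$$R_0^{-\underline s}+\sum_{R=2^l}\min\Big\{R^{-\underline s},\ R^{\nu/2}\sqrt{\log n/n},\ \min_{m\le\log n}\Xi_m(R)\Big\}, \tag{8}$$
*where*
$$\Xi_m(R)=R^{-s}\|\omega_l\|_1^{1/(2m)}+\min\{m^2,\sqrt{\log n}\}\,R^{\nu/2}n^{-1/2}\|\omega_l\|^{1/(2m)} .$$

**Proof.** *Coverage:* Let $\mathbb E_{\mathcal S}$ integrate over $\mathcal S$ only. Define
$$V_l=\mathbb E_{\mathcal S}\big[g\,\max\{|\hat\theta_\lambda-\theta_\lambda|:\lambda\in\Lambda_l,\ \operatorname{supp}\psi_\lambda\cap\mathcal S\ne\emptyset\}\big].$$
By (5), $V_l$ is at most each of the first two terms in $\hat U_l$. By Jensen's inequality, (2) and $\|\bar\theta_l-\theta_l\|\le\sigma_l$, we also have, for every $m$,
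$$V_l\le\Big(\sum_{\lambda\in\Lambda_l}\omega_\lambda|\hat\theta_\lambda-\theta_\lambda|^{2m}\Big)^{1/(2m)}\le f_{l,m}+\Delta_{l,m}.$$
Lemma B.2 therefore gives $\mathbb P(V_l>2K\hat U_l)\le53/K^2$.

Let $V=\sum_{l\le\bar l}2^{l(|a|+d/2)}V_l$, which is nonrandom under our conditioning. The levels with $V_l>2K\hat U_l$ contribute at most $53V/K^2$ to $V$ in expectation. With probability at least $1-106/K^2$ they contribute at most $V/2$, and then $V\le4K\hat U$. On that event,
$$\mathbb E_{\mathcal S}\Big[g\,\sup_{\mathcal S}|\partial^a(\hat h-h_0)|\Big]\le C\big(V+2^{-\bar l\underline s}\big)\le5CK\hat U .$$
By Markov's inequality in $\mathcal S$, the non-coverage probability is at most $\alpha/2+106/K^2+5CK/A+o(1)$. Choose $K$ large, and then $A$.

*Width:* If $h_0\in\mathcal H^p$, then (5) gives $f_{l,m}\le M2^{-l(p+d/2)}\|\omega_l\|_1^{1/(2m)}+\Delta_{l,m}$. Lemmas B.1 and B.2 then bound $\mathbb E\hat U$ by a multiple of (8). Apply Markov's inequality. ∎

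### B.3 Technical Results: Lower Bounds

Fix any law of $(X,W)$ satisfying Assumptions 1(i) and 2. Let $R\to\infty$ with $R\lesssim R_0$, and consider coefficient vectors $\theta$ supported on $\Lambda(R)$ with $h_\theta\in\mathcal H^{\underline p}$. Let $\mathbb P_\theta$ be the DGP
$$Y=Th_\theta(W)+\varepsilon,\qquad \varepsilon\sim N(0,\bar\sigma^2/2)\text{ independent of }(X,W).$$
This is the reduced-form model of Chen and Reiss (2011). It satisfies (1) with $h_0=h_\theta$. For large $n$ it also satisfies Assumption 1(ii), because $\|h_\theta\|_\infty\lesssim R^{-\underline p}$.

**Lemma B.3.** *There is $\sigma\asymp R^\varsigma/\sqrt n$ with the following property. Let $\theta,\theta'$ be random vectors of the above kind. Suppose that $\xi|\theta\sim N(\theta,\sigma^2I)$ and $\xi'|\theta'\sim N(\theta',\sigma^2I)$, all defined on one space and independent of $\mathcal S$. Then every honest band, even one that depends on $\mathcal S$, satisfies for all $v>0$*
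$$\mathbb E\,\mathbb P_\theta(|C_n|\ge v)\ge\mathbb P\Big(\sup_{\mathcal S}|\partial^a(h_\theta-h_{\theta'})|\ge v\Big)-2\alpha-\mathbb P(\xi\ne\xi')-o(1).$$

**Proof.** Draw $(X_i,W_i)_{i\le n}$ independently of everything else. Let $\mathbf T$ be the matrix with entries $T\psi_\lambda(W_i)$, $\lambda\in\Lambda(R)$. Its rows have squared norm $\lesssim R^d$ by Jensen's inequality, and $\|\mathbb E\mathbf T'\mathbf T\|\lesssim nR^{-2\varsigma}$ by Assumption 2(i). By (4), $\|\mathbf T\|^2\le CnR^{-2\varsigma}$ with probability tending to one.

Set $\sigma^2=\bar\sigma^2R^{2\varsigma}/(2Cn)$. On that event, draw $\zeta\sim N(0,\frac{\bar\sigma^2}{2}I-\sigma^2\mathbf T\mathbf T')$. Then $\mathbf T\xi+\zeta$ has the conditional law of the outcomes under $\mathbb P_\theta$, and $\mathbf T\xi'+\zeta$ has their conditional law under $\mathbb P_{\theta'}$.

Each of the two resulting bands covers its own target on $\mathcal S$ with probability at least $1-\alpha-o(1)$. If $\xi=\xi'$, the two bands coincide, so when both cover, one band contains both targets. ∎

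**Lemma B.4.** *Let $(\theta_\lambda)_{\lambda\in\Lambda(R)}$ be independent and symmetric. Suppose that $\mathbb P(|\theta_\lambda|\ge\mu)\ge\pi_Q$ whenever $\operatorname{supp}\psi_\lambda$ meets $Q\in\mathcal Q_R$. There is a constant $c_1>0$ such that, for every fixed set $S\subseteq\mathcal X$,*
$$\mathbb P\Big(\sup_S|\partial^ah_\theta|\ge c_0\mu R^{|a|+d/2}\Big)\ge1-\exp\Big(-c_1\sum_{Q:\,Q\cap S\ne\emptyset}\pi_Q\Big).$$

**Proof.** For each $Q$ meeting $S$, choose $x_Q\in Q\cap S$ and the index $\lambda$ given by Lemma A.1. By the symmetry of $\theta_\lambda$, the event $|\partial^ah_\theta(x_Q)|\ge c_0\mu R^{|a|+d/2}$ has probability at least $\pi_Q/2$. Color the cubes with boundedly many colors, so that no support meets two cubes of the same color. The events within one color are independent. Use the color with the largest total $\pi_Q$. ∎

**Lemma B.5.** *Fix $m\ge1$, $\pi\in(0,1]$ and $\mu>0$. Let $B=0$ if $m=1$, and $B=m(m\pi)^{1/(2m-2)}\mu$ otherwise. Suppose that $B<\min\{\mu,\sigma\}$. There are symmetric laws $G_0$ on $[-B,B]$ and $G_1$ on $[-\mu,\mu]$ with $G_1(\{\pm\mu\})=\pi$ and*
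$$\chi^2\big(G_1*N(0,\sigma^2)\,\big\|\,G_0*N(0,\sigma^2)\big)\le C_m\pi^2(\mu/\sigma)^{4m}e^{\mu^2/\sigma^2}.$$

**Proof.** Rescale so that $\sigma=1$. Let $x_i=iB/m$ for $0\le i<m$, and let
$$\ell_i=\prod_{j\ne i}\frac{\mu^2-x_j^2}{x_i^2-x_j^2}.$$
By Lagrange interpolation, $\sum_i\ell_ix_i^{2j}=\mu^{2j}$ for $0\le j<m$. If $m=1$, then $\ell_0=1$. If $m\ge2$, then $|\ell_i|\le(m\mu/B)^{2m-2}=1/(m\pi)$.

Under $G_0$, let the absolute value equal $x_i$ with probability $1/m$. Under $G_1$, let it equal $x_i$ with probability $1/m-\pi\ell_i$, and $\mu$ with probability $\pi$. The difference $M_j$ between the $j$th moments of these laws vanishes for $j<2m$. For $j\ge2m$ it satisfies $|M_j|\le(1+m^{2m-1})\pi\mu^j$.

By symmetry, the density of $G_0*N(0,1)$ is at least $e^{-1/2}$ times the standard normal density. The Hermite expansion of the two mixtures therefore gives $\chi^2\le e^{1/2}\sum_jM_j^2/j!$, and the claim follows. ∎

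We apply Lemma B.5 independently across coordinates, with $\theta_\lambda\sim G_0$ and $\theta'_\lambda\sim G_1$. If the coordinatewise divergences sum to $\Upsilon$, a maximal coupling achieves
$$\mathbb P(\xi\ne\xi')\le(e^\Upsilon-1)^{1/2}. \tag{9}$$

**Lemma B.6.** *For all $\beta\in(0,1)$ and $R$, there are $\pi_Q\in[0,1]$ with*
$$\sum_Q\pi_Q^2\le1/\mathcal I_\beta(R),\qquad\mathbb P\Big(\sum_{Q:\,Q\cap\mathcal S\ne\emptyset}\pi_Q\ge1\Big)\ge\beta .$$

**Proof.** Let $g$ attain $\mathcal I=\mathcal I_\beta(R)$, which is positive because $\mathcal S$ is nonempty. Put $Z=\sum_{Q\cap\mathcal S\ne\emptyset}\omega_Q$, so that $\mathcal I=\mathbb E[gZ]$. The first-order condition for the minimum gives $\mathbb E[g'Z]\ge\mathcal I$ for every trimming $g'$ with $\mathbb Eg'\ge1-\beta$. If $\mathbb P(Z\ge\mathcal I)<\beta$, then $g'=1\{Z<\mathcal I\}$ would violate this. Take $\pi_Q=\min\{1,\omega_Q/\mathcal I\}$. ∎

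### B.4 Proofs of Main Results

**Proof of Theorem 3.1.** Clearly (ii) implies (iii).

*(i) implies (ii):* Take $\beta=\alpha/2$ and a dyadic $R_n\asymp(n/\log n)^{1/(2\underline s+\nu)}$, so that $R_n^{-\underline s}\asymp r_n(\underline p)$. Let $g$ attain $\mathcal I_\beta(R_n)$, and take equality in (2).

The weight of a cube is at least that of each of its children, and at most their sum. Hence $\mathcal I(R;g)$ changes by a factor of at most $2^d$ when $R$ doubles. For $R=2^l\in[R_n^{1-\epsilon},R_n^{1+\epsilon}]$, this gives $\|\omega_l\|^2\lesssim R_n^{d\epsilon-\eta}$. We also have $\|\omega_l\|_1\lesssim R^d$.

Fix $m$ with $s-d/(2m)>\underline s$. On these $O(\log n)$ levels,
$$\Xi_m(R)\lesssim R_n^{-(1-\epsilon)(s-d/(2m))}+R_n^{-\underline s+\epsilon\nu/2+(d\epsilon-\eta)/(4m)} .$$
For small $\epsilon$, this is polynomially smaller than $r_n(\underline p)$. So is $R_0^{-\underline s}$, and so is the sum over the remaining levels, by the first two terms of the minimum in (8). Theorem B.1 gives (ii).

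*(iii) implies (i):* Suppose that (i) fails for some $\beta$. Then $\mathcal I_\beta(R)\ge R^{-o(1)}$ along a subsequence. Take $n=\lceil R^{2\underline s+\nu}\rceil$, so that $\sigma\asymp R^{-\underline p-d/2}$.

Let $\pi_Q$ be as in Lemma B.6, and let $\pi_\lambda$ be the largest $\pi_Q$ among the cubes meeting $\operatorname{supp}\psi_\lambda$. Use Lemma B.5 on the coordinates with $\pi_\lambda>0$, with $m=1$, $\pi=\pi_\lambda$ and
$$\mu=c\sigma\min\{1,\mathcal I_\beta(R)^{1/4}\}.$$
Set the other coordinates to zero. Then $\theta=0$, $h_{\theta'}\in\mathcal H^{\underline p}$ for small $c$, and $\Upsilon\lesssim c^4$.

By Lemmas B.4 and B.6, with probability at least $\beta'=\beta(1-e^{-c_1})$,
$$\sup_{\mathcal S}|\partial^ah_{\theta'}|\ge c_0\mu R^{|a|+d/2}\ge n^{-o(1)}r_n(\underline p).$$
Take $\alpha=\beta'/4$, and take $c$ so small that (9) is at most $\beta'/4$. By Lemma B.3, every honest band is at least this wide at $h_0=0$ with probability at least $\beta'/4-o(1)$ along the subsequence. This contradicts (iii). ∎

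**Proof of Theorem 3.2.** Note that $\gamma_m\to\gamma_\infty:=s/(2s+\nu)$, so $\gamma\le\gamma_\infty$. Rearranging shows that
$$\gamma_m\ge\gamma_\infty\iff s\eta\ge2m\nu(s-s_m). \tag{10}$$

*Part (i), step 1:* Honesty follows from Theorem B.1. The first two terms of the minimum in (8) already bound the width by $O(r_n(\underline p))$. This settles the cases $2k>D$ and $p=\underline p$, so assume that $\eta\ge0$ and $p>\underline p$.

We have $R_0^{-\underline s}\le n^{-\gamma_1}\le n^{-\gamma}$. Regularity gives $\|\omega_l\|_1\lesssim R^k$ and $\|\omega_l\|^2\lesssim R^{-\eta}$. Hence
$$\Xi_m(R)\lesssim R^{-s+k/(2m)}+\min\{m^2,\sqrt{\log n}\}\,R^{\nu/2-\eta/(4m)}n^{-1/2}, \tag{11}$$
and therefore
$$\min\{R^{-\underline s},\Xi_m(R)\}\lesssim R^{-s_{m+1}}+m^2R^{\nu/2-\eta/(4m)}n^{-1/2}. \tag{12}$$

For $m\ge1$, define $R_m$ by $R_m^{\nu/2-\eta/(4m)}n^{-1/2}=n^{-\gamma}$. Since $\gamma\le\gamma_m$, we have $R_m^{-s_m}\le n^{-\gamma}$. The levels $R>R_1$ thus contribute $O(n^{-\gamma})$ to (8). For fixed $m$, so do the levels $R_{m+1}<R\le R_m$, because both terms in (12) are geometric in $l$. It remains to treat $R\le R_{m_0}$ for a fixed $m_0$ of our choice.

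*Part (i), step 2:* Suppose that $\gamma<\gamma_\infty$, which is equivalent to $\gamma/s<(1-2\gamma)/\nu$. Choose $m_0$ with $\gamma/s_{m_0+1}<(1-2\gamma)/\nu$, and put $R_*=n^{\gamma/s_{m_0+1}}$. The levels $R\le R_*$ contribute $O(R_*^{\nu/2}\sqrt{\log n/n})=o(n^{-\gamma})$. The levels $R_*<R\le R_{m_0}$ contribute $O(n^{-\gamma})$, by (12) with $m=m_0$.

*Part (i), step 3:* Suppose that $\gamma=\gamma_\infty$. Then (10) with large $m$ gives $s\eta>\nu k$. Choose $\kappa>0$ and $\epsilon\in(0,1)$ with
$$k\kappa<2s,\qquad(1-\epsilon)\kappa\eta>2\nu .$$
Write $R=R_\circ e^z$, where $R_\circ=(n/\log n)^{1/(2s+\nu)}$. The levels with $z\le2/\kappa$ contribute $O(R_\circ^{\nu/2}\sqrt{\log n/n})=O(r_n(p))$.

For $z>2/\kappa$ and $R\le R_{m_0}$, take $m=\lceil\log R/(\kappa z)\rceil$. We have $\log R_{m_0}/\log R_\circ\to\nu/(\nu-\eta/(2m_0))$. So a large $m_0$ ensures that $1/\epsilon\le m\le\log n$ for large $n$. Then $(1-\epsilon)\kappa z\le(\log R)/m\le\kappa z$, and (11) yields
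$$\Xi_m(R)\lesssim r_n(p)\Big(e^{-(s-k\kappa/2)z}+e^{-((1-\epsilon)\kappa\eta/4-\nu/2)z}\Big).$$
These bounds sum to $O(r_n(p))$.

*Part (ii), step 1:* We first prove the bound with $r_n(p)$ in place of $\rho_n(p)$. Take $R\asymp(n/\log n)^{1/(2s+\nu)}$ and $\mu=cR^{-p-d/2}$. Let the $\theta_\lambda$, $\lambda\in\Lambda(R)$, be independent and uniform on $\{\pm\mu\}$. Let $\theta'$ be a conditionally independent draw from the posterior given $\xi$, and set $\xi'=\xi$. Both functions lie in $\mathcal H^p$ for small $c$.

The differences $\theta_\lambda-\theta'_\lambda$ are independent and symmetric. Each is nonzero with probability at least the Bayes error $\Phi(-\mu/\sigma)$, where $\Phi$ is the standard normal distribution function. Since $\mu^2/\sigma^2\asymp c^2\log n$, this probability exceeds $R^{-k/2}$ for small $c$ and large $n$. The set $\mathcal S$ meets at least $R^k/C$ cubes, so Lemma B.4 gives $\sup_{\mathcal S}|\partial^a(h_\theta-h_{\theta'})|\gtrsim r_n(p)$ with probability tending to one. Apply Lemma B.3.

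*Part (ii), step 2:* In the remaining cases we use Lemma B.5 with $\pi=LR^{-k}$. We apply it to the $O(R^D)$ wavelets in $\Lambda(R)$ whose supports meet a cube that is hit with positive probability, and set the other coefficients to zero. Choose the constant $L$ so large that, by Lemma B.4,
$$\mathbb P\Big(\sup_{\mathcal S}|\partial^ah_{\theta'}|\ge c_0\mu R^{|a|+d/2}\Big)\ge1-\epsilon/2 .$$
For fixed $m$ we have $B=o(\mu)$, so $\|\partial^ah_\theta\|_\infty=o(\mu R^{|a|+d/2})$. Also,
$$\Upsilon\lesssim L^2R^\eta(\mu/\sigma)^{4m}e^{\mu^2/\sigma^2}.$$
By (9) and Lemma B.3, we obtain a lower bound of order $\mu R^{|a|+d/2}$ whenever $\Upsilon$ is small, $h_\theta\in\mathcal H^p$ and $h_{\theta'}\in\mathcal H^{\underline p}$.

Suppose that $\eta<0$. Take $m=1$, $R\asymp(n/\log n)^{1/(2\underline s+\nu)}$ and $\mu=cR^{-\underline p-d/2}$. Then $\theta=0$ and $\mu^2/\sigma^2\asymp c^2\log n$. For small $c$, we have $h_{\theta'}\in\mathcal H^{\underline p}$ and $\Upsilon\to0$. This gives the lower bound $r_n(\underline p)$.

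Suppose that $\eta\ge0$. If $\gamma=\gamma_\infty$, step 1 suffices. Otherwise $\gamma=\gamma_m$ for some finite $m$. Take
$$R\asymp n^{1/(2s_m+\nu-\eta/(2m))},\qquad\mu=cR^{-s_m-|a|-d/2}.$$
Then $R\lesssim R_0$ and $(\mu/\sigma)^{4m}\asymp c^{4m}R^{-\eta}$. Hence $B=o(\sigma)$ and $\Upsilon\lesssim L^2c^{4m}$.

Because $s_m\ge\underline s$, we have $h_{\theta'}\in\mathcal H^{\underline p}$ for small $c$. If $m=1$, then $\theta=0$. If $m\ge2$, then $s_m+k/(2m-2)\ge s$ implies $B\le C_LcR^{-p-d/2}$, so $h_\theta\in\mathcal H^p$ for small $c$. This gives the lower bound $R^{-s_m}\asymp n^{-\gamma}$. Together with step 1, it proves (ii). ∎

**Proof of Corollary 3.1.** If $2k>D$, then (3) fails and $\rho_n(p)/r_n(p)\to\infty$. If $2k\le D$, then $\rho_n(p)=O(r_n(p))$ exactly when $\gamma_m\ge\gamma_\infty$ for all $m$. Since $s-s_m=\min\{p-\underline p,k/(2m-2)\}$, this is (3) by (10). Theorem 3.2 gives the first claim.

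The terms of the supremum in (3) with $m\ge2$ are at most $2k$. So if $\underline s\eta\ge2\nu k$, only $m=1$ can bind, and that inequality rearranges to the stated range. In this case $\underline s\eta>\nu k$. The constants $\kappa,\epsilon,m_0$ chosen in part (i), step 3 for $s=\underline s$ then serve for every $p$ in the range, which gives uniformity. ∎
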